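# A SERIES TEST FOR THE PRODUCT-LIMIT PROCESS ON THE WHOLE HALF-LINE UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let lifetimes and censoring times form two independent, stationary, strongly mixing sequences with continuous marginals. Their mixing coefficients are bounded by prescribed rates, which decrease regularly and at least as fast as $k^{-a}$ for some $a>3$. We find a necessary and sufficient condition, on the marginals and the rates, for the product-limit estimator to obey the bounded law of the iterated logarithm on the whole half-line for all such sequences. The same series test gives a lower bound for approximation by any mean zero Gaussian process. It determines the best logarithmic exponent and, under a monotonicity condition, the exact logarithmic rate. In particular, under the assumptions of Fakoor and Nakhaee Rad, each rate $(\log n)^{-\lambda}$ is optimal for some marginals and false for others. Under polynomial mixing, the law of the iterated logarithm can fail even though a Gaussian approximation at a logarithmic rate holds in probability.

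## 1. Introduction and Preliminaries

In a censored life test, the right tail of the lifetime distribution has to be estimated from very few observations. Under serial dependence, these few may be nearly copies of one another.

Let $X_1,X_2,\dots$ be nonnegative lifetimes with distribution function $F$, and $Y_1,Y_2,\dots$ nonnegative censoring times with distribution function $G$. The data are
$$Z_k=X_k\wedge Y_k,\qquad \delta_k=I(X_k\le Y_k).$$
Write $S=1-F$, $\overline G=1-G$, $\overline H=1-H=S\overline G$, $\Lambda=-\ln S$ and $\tau=\sup\{t:\overline H(t)>0\}$. Put
$$N_n(t)=\sum_{k\le n}I(Z_k\le t,\delta_k=1),\qquad R_n(t)=\sum_{k\le n}I(Z_k\ge t).$$
With $0/0=0$, the Kaplan–Meier estimator and the product-limit (PL) process are
$$\widehat S_n(t)=\prod_{s\le t}\Big(1-\frac{\Delta N_n(s)}{R_n(s)}\Big),\qquad W_n(t)=\sqrt n\,\big(S(t)-\widehat S_n(t)\big),\qquad t\ge0.$$
Throughout, $\log x$ means $\ln(x\vee e)$. We study the two statements
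$$\sup_{t\ge0}|W_n(t)-\mathcal G(t,n)|=O(\phi(n))\quad a.s.,\tag{1.1}$$
$$\sup_{t\ge0}|W_n(t)|=O\big((\log\log n)^{1/2}\big)\quad a.s.,\tag{1.2}$$
where $\mathcal G$ is a mean zero Gaussian process on a possibly enlarged probability space.

For independent observations, Burke et al. (1988) obtained the rate $n^{-1/2}(\log n)^2$ on intervals where $\overline H$ stays away from zero. On the whole support, censoring must be restricted. Földes and Rejtő (1981) proved (1.2) when $\overline G$ is positive at the right endpoint of $F$. Gill (1983) and Ying (1989) proved weak convergence when $\int dF/\overline G<\infty$, and Gu and Lai (1990) obtained functional laws of the iterated logarithm for a modified estimator under similar assumptions. Chen and Lo (1997) gave necessary and sufficient conditions for uniform rates of convergence, and Giné and Guillou (1999) proved laws of the iterated logarithm up to a large order statistic.

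For strongly mixing observations, Cai (1998) studied the estimator on compact subintervals of $[0,\tau)$. Dedecker et al. (2013) approximated the ordinary empirical process of a dependent sequence at a polynomial rate. It follows from their theorem that logarithmic rates are not optimal on such intervals (Lemma 4 below).

Fakoor and Nakhaee Rad (2008, (2.2) and (2.4)) state (1.1) with $\phi(n)=(\log n)^{-\lambda}$ for some $\lambda>0$, and also (1.2), on the whole half-line. They assume mixing coefficients of order $\exp(-\log^{1+\zeta}k)$ and impose no condition linking $F$ and $G$. Their argument divides by $\overline H$, so it does not control the tail. We know of no earlier criterion for (1.1) or (1.2) under mixing.

Our purpose is to find out when these statements are true and how far the rate in (1.1) can be improved. The answer depends on the length of the runs of large values that the two sequences can sustain simultaneously. Long stays at extreme values were used by Doukhan et al. (1994) to show that their condition for the central limit theorem is sharp, and our example follows that idea. It is built from max-infinitely divisible processes (see Giné et al., 1990). The upper bound combines the coupling of Rio (1995) with a truncation in the manner of Fuk and Nagaev (1971).

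**Definition 1.** *The strong mixing coefficient $\alpha(k)$ of a sequence is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all events $A$ determined by the terms up to $j$, and all events $B$ determined by the terms from $j+k$ on.*

**Definition 2.** *A rate is a continuous function $\theta:[1,\infty)\to[0,1]$ such that $\theta(1)=1$ and $x^a\theta(x)$ is nonincreasing for some $a>3$.*

*A gauge is either the function $\phi_0(x)=(\log\log x)^{1/2}$, or a nonincreasing function $\phi:[1,\infty)\to(0,\infty)$ with $\inf_x\phi(x^2)/\phi(x)>0$, such as $(\log x)^{-\lambda}$.*

Fix continuous $F,G$ and two rates $\theta_1,\theta_2$, and let $a>3$ be an exponent that serves for both.

**Assumptions.**

(1) $\{X_k\}$ is stationary, with marginal $F$ and mixing coefficients $\alpha_1(k)$.

(2) $\{Y_k\}$ is stationary and independent of $\{X_k\}$, with marginal $G$ and mixing coefficients $\alpha_2(k)$.

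(3) $\alpha_1(k)=O(\theta_1(k))$ and $\alpha_2(k)=O(\theta_2(k))$.

A pair of sequences satisfying (1)–(3) will be called a *model*.

The results are stated in Section 2 and proved in Section 3.

## 2. Main Results

For $0<p\le1$ and $j=1,2$, let $m_j(p)\ge1$ be the solution of $\theta_j(m)=p$. For $i\ge0$, let $t_i$ be the first $t\ge0$ with $\overline H(t)=2^{-i}$, and set
$$u_i=S(t_i),\quad v_i=\overline G(t_i),\quad \mu_i=m_1(u_i)\wedge m_2(v_i),\quad V_i=\frac{\mu_iu_i}{v_i}.$$
For real $k\ge1$ and $\ell\ge\mu_i$, define
$$\pi_i(k)=\Big(1\wedge\frac{\theta_1(k)}{u_i}\Big)\Big(1\wedge\frac{\theta_2(k)}{v_i}\Big),\qquad \psi_i(\ell)=\max_{\mu_i\le k\le \ell}\Big(\frac{\pi_i(k)}{e}\Big)^{\ell/k}.$$
Put $\psi_i(\ell)=1$ for $\ell<\mu_i$.

Informally, in the worst model the observations beyond $t_i$ come in runs of length $\mu_i$, and a proportion $\pi_i(k)$ of them lie in runs of length $k$ or more. The function $\psi_i(\ell)$ measures the likeliest way of producing $\ell$ surplus observations there.

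Given a gauge $\phi$, write $\ell_i=\phi(1/u_i)^2v_i/u_i$ and consider the conditions
$$V_i\log i=O\big(\phi(1/u_i)^2\big),\tag{V}$$
$$\sum_i\psi_i(K\ell_i)<\infty\quad\text{for some }K>0.\tag{$\Sigma$}$$

All our lower bounds hold in one model. Extend $m_1$ by $m_1(p)=1$ for $p>1$. Let $\Pi_1$ be a Poisson process on $\mathbb Z\times(0,\infty)$ with intensity $dp/\lceil m_1(p)\rceil$ at each site. A point $(j,p)$ has *mark* $p$ and *covers* the run of sites $j,\dots,j+\lceil m_1(p)\rceil-1$. Let $E_k$ be the smallest mark of a point covering $k$, and put $X_k=F^{-1}(e^{-E_k})$. Define $Y_k$ in the same way from $m_2$, $G$ and an independent Poisson process $\Pi_2$. We call this the *extremal model*.

**Theorem 1.** *The extremal model satisfies Assumptions (1)–(3). If $\phi$ is a gauge for which $(\Sigma)$ fails, then in this model (1.1) is false for every mean zero Gaussian process $\mathcal G$, including $\mathcal G\equiv0$.*

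No covariance is prescribed for $\mathcal G$. The proof uses only the symmetry of its law. The next theorem is the converse.

**Theorem 2.** *Let $\phi$ be a nonincreasing gauge satisfying* (V) *and $(\Sigma)$. Then (1.1) holds in every model, with $\mathcal G(t,n)=S(t)B(t,n)$ and $B$ given by (3.7). Under* (V) *alone, the left side of (1.1) is $O_P(\phi(n))$.*

**Theorem 3.** *The law of the iterated logarithm (1.2) holds in every model if and only if $\sup_iV_i<\infty$ and $(\Sigma)$ holds for $\phi=\phi_0$. Otherwise it fails in the extremal model.*

Call a nonincreasing gauge *attainable* if every model admits a $\mathcal G$ satisfying (1.1).

**Corollary 1.** *(a) Condition $(\Sigma)$ for $(\log x)^{-\lambda}$ is necessary for this gauge to be attainable. It is sufficient for $(\log x)^{-\lambda'}$ to be attainable whenever $0<\lambda'<\lambda$.*

*(b) If $\sup_{j\le i}V_i/V_j<\infty$, then a nonincreasing gauge is attainable if and only if it satisfies $(\Sigma)$.*

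Under the assumptions of Fakoor and Nakhaee Rad, the test takes a simple form.

**Corollary 2.** *Let $\theta_1(x)=\theta_2(x)=x^{-4}\wedge\exp(-\ln^{1+\zeta}x)$ with $\zeta>0$, and put*
$$V(t)=\frac{S(t)}{\overline G(t)}\exp\Big\{\Big(\ln\frac1{\overline G(t)}\Big)^{1/(1+\zeta)}\Big\},\qquad t<\tau.$$

*(a) Statement (1.2) holds in every model if and only if $V$ is bounded.*

*(b) The gauge $(\log x)^{-\lambda}$ is attainable for some $\lambda>0$ if and only if $V=O((\log(1/S))^{-c})$ for some $c>0$.*

*(c) Let $\lambda>0$ and $V\asymp(\log(1/S))^{-2\lambda}/\log\log(1/S)$. Then a nonincreasing gauge $\phi$ is attainable if and only if $(\log x)^{-\lambda}=O(\phi(x))$.*

For polynomial rates, boundedness of $V_i$ is no longer enough.

**Corollary 3.** *(a) Let $\theta_1(x)=\theta_2(x)=x^{-a}$ with $a>3$, and put $V=S/\overline G^{\,1+1/a}$ on $[0,\tau)$. Then (1.2) holds in every model if and only if*
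$$\sup_{t<\tau}V(t)<\infty\qquad\text{and}\qquad\sum_i\Big(\frac{V(t_i)}{\log i}\Big)^a<\infty.$$

*(b) Suppose further that $V\asymp(\log(1/S))^{-\rho}$ with $\rho>0$, and let $\lambda>0$. Then (1.2) holds in every model if and only if $\rho\ge1/a$. The gauge $(\log x)^{-\lambda}$ is attainable if and only if $2\lambda<\rho-1/a$. Approximation at this rate holds in probability whenever $2\lambda<\rho$.*

*(c) Let $\theta_j(x)=x^{-a_j}$ with $a_1,a_2>3$, and let $\overline G=S^\beta$ with $\beta>0$. Then (1.2) holds in every model if and only if*
$$\beta<1-\frac1{\max(a_1,a_2+1)}.$$

**Remark 1.** If one of the two rates vanishes eventually, as for an $m$-dependent sequence, then $\mu_i$ is bounded and $\psi_i(\ell)\le Ce^{-c\ell}$. The criterion of Theorem 3 becomes $S=O(\overline G)$, which follows from Gill's condition $\int dF/\overline G<\infty$.

If both rates are positive, however fast they decrease, Gill's condition does not imply (1.2). To see this, let $s_r\downarrow0$ rapidly. Put $\overline G=r^2s_r$ where $2s_{r+1}\le S\le s_r$, and interpolate linearly in $S$. The part of $\int dF/\overline G$ where $2s_{r+1}\le S\le2s_r$ is at most $2/r^2$. Where $S=s_r$, the quantity $V_i$ is of order $r^{-2}\{m_1(s_r)\wedge m_2(r^2s_r)\}$, which can be made to tend to infinity.

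**Remark 2.** Gauges decrease at most like a power of $\log n$. We do not determine the best polynomial rate under lighter censoring, and we do not treat mixing exponents $a\le3$.

## 3. Proofs

Write $w_i=u_iv_i=2^{-i}$ and $\xi_i=v_im_1(u_i)+u_im_2(v_i)$. The constants $c,C>0$ may change from line to line. We extend the sequences to $k\in\mathbb Z$. The pairs $(X_k,Y_k)$ have mixing coefficients $\alpha(k)\le\alpha_1(k)+\alpha_2(k)\le Ck^{-a}$ (Bradley, 2005, Section 5).

Every gauge satisfies $c(\log x)^{-C}\le\phi(x)\le C\phi_0(x)$, and $\phi(x)\asymp\phi(y)$ when $\log x\asymp\log y$. Also
$$c(x/y)^{1/4}\le\phi(y)/\phi(x)\le C(y/x)^{1/4},\qquad y\ge x.\tag{3.1}$$

For a Borel set $A\subset\mathbb R^2$, let $P(A)=P((X_1,Y_1)\in A)$, and define
$$\nu_n(A)=\sum_{k\le n}\big(I_A(X_k,Y_k)-P(A)\big),\qquad d_i(n)=\sup_{A\in\mathcal A_i}|\nu_n(A)|.$$
Here $\mathcal A_i$ consists of the sets $\{Z>s,\delta=0\}$ and $\{Z>s,\delta=1\}$ with $s\ge t_i$. It is the union of two chains, along each of which $P$ varies continuously and is at most $w_i$.

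The proof of Theorem 1 rests on three lemmas.

**Lemma 1.** *(a) For $0<h,p\le1$ and $k'\ge k\ge\mu_i$,*
$$m_j(hp)\le h^{-1/a}m_j(p),\qquad \sum_{l\ge1}p\wedge\theta_j(l)\le Cp\,m_j(p),\qquad\pi_i(k')\le(k/k')^a\pi_i(k).$$

*(b) The function $\psi_i(\ell)$ is nondecreasing in $i$ and nonincreasing in $\ell$. For $x\ge1$ and $\ell\ge\mu_i$, we have $\psi_i(x\ell)\le Cx^{-a}\psi_i(\ell)$. For all $\ell>0$, we have $e^{-\ell/\mu_i}\le\psi_i(\ell)\le C(\mu_i/\ell)^a$.*

*(c) Suppose $\inf_i\ell_i>0$. Then $u_i\le Cv_i\log i$ and $u_i^2\le C2^{-i}\log i$. Every large $i$ with $\ell_i\le i\mu_i$ satisfies $v_i\le u_i^{1/2}$. Moreover,*
$$\xi_j\le C\,2^{-i/13}\,2^{(i-j)/2}\ell_i,\qquad j\le i.\tag{3.2}$$

**Proof.** Part (a) follows from $\theta_j(xk)\le x^{-a}\theta_j(k)$. For its last assertion, apply this to the factor of $\pi_i$ that determines $\mu_i$. In particular, $m_j(p)\le p^{-1/a}$.

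For (b), let $\ell\ge\mu_i$ and $\mu_i\le k\le x\ell$. If $k\le\ell$, then $(\pi_i(k)/e)^{x\ell/k}\le e^{1-x}\psi_i(\ell)$. If $k>\ell$ and $y=x\ell/k\in[1,x)$, then
$$(\pi_i(k)/e)^y\le\pi_i(k)e^{-y}\le(y/x)^ae^{1-y}\psi_i(\ell).$$
Both bounds are at most $(1\wedge Cx^{-a})\psi_i(\ell)$. The choice $k=\mu_i$ gives the lower bound. Monotonicity in $i$ holds because $\pi_i\le\pi_{i+1}$, while the terms with $k<\mu_{i+1}$ are at most $e^{-\ell/\mu_{i+1}}$.

For (c), note that $c\,i^{-C}\le\phi(1/u_i)^2\le C\log i$ for $i\ge1$. This gives the bounds on $u_i$. If $\ell_i\le i\mu_i$, it also gives $v_i\le Ci^Cu_i^{2/3}$, which is at most $u_i^{1/2}$ for large $i$.

For $j\le i/2$, we have $\xi_j\le2w_j^{-1/3}\le2\cdot2^{i/6}$, whereas $2^{(i-j)/2}\ell_i\ge c2^{i/4}$. For $j>i/2$, use
$$\xi_j\le w_j\big(u_i^{-4/3}+v_i^{-4/3}\big),\qquad j\le i.\tag{3.3}$$
It yields $\xi_j/(2^{(i-j)/2}\ell_i)\le Ci^C2^{i/4}u_i^{2/3}\le Ci^C2^{-i/12}$. $\square$

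**Lemma 2.** *If $A\subset(t_i,\infty)^2$ and $P(A)\le hw_i$ with $0<h\le1$, then*
$$\operatorname{Var}\nu_n(A)\le Cnw_i(\mu_i+\xi_i)h^{2/3}.$$

**Proof.** Drop the index $i$ and put $p(x)=P((x,Y_0)\in A)\le vI(x>t)$. Given the lifetimes, the covariance of $I_A(X_0,Y_0)$ and $I_A(X_k,Y_k)$ is at most $p(X_0)\wedge\alpha_2(k)$ in absolute value, where $\alpha_j(0)=1$. The mean of this bound is at most $u(hv\wedge\alpha_2(k))$. Also
$$|\operatorname{Cov}(p(X_0),p(X_k))|\le v^2(hu\wedge\alpha_1(k)).$$
By Lemma 1(a), the absolute covariances sum to at most $Cwh^{2/3}(m_2(v)+vm_1(u))$. Interchange the two sequences and take the smaller bound. $\square$

**Lemma 3.** *If $\varepsilon=\sum_{j\le i}d_j(n)/(nw_j)\le1/64$, then $\sup_{t\le t_{i+1}}|\widehat S_n(t)/S(t)-1|\le64\varepsilon$.*

**Proof.** Let
$$M_n(t)=N_n(t)-\int_0^tR_n\,d\Lambda=\nu_n(Z\le t,\delta=1)-\int_0^t\nu_n(Z>s)\,d\Lambda(s).\tag{3.4}$$
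Take $j\le i$. On $(t_j,t_{j+1}]$ we have $|R_n-n\overline H|\le2d_j(n)$, so $R_n\ge nw_j/4$. Since $\Lambda$ increases there by at most $\ln2$, we also have $|M_n-M_n(t_j)|\le4d_j(n)$.

The Duhamel identity (Gill, 1980), obtained by differentiating $\widehat S_n/S$, reads
$$\frac{\widehat S_n(t)}{S(t)}-1=-\int_0^tg_n\,dM_n,\qquad g_n(s)=\frac{\widehat S_n(s-)}{S(s)R_n(s)}.\tag{3.5}$$
At each observation, $R_n$ loses at least the same proportion as $\widehat S_n$. Hence $g_n$ is nondecreasing.

Let $\rho=\sup_{t\le t_{i+1}}\widehat S_n(t)/S(t)$, so that $g_n\le4\rho/(nw_j)$ on $(t_j,t_{j+1}]$. Integration by parts on each of these intervals bounds (3.5) by $32\rho\varepsilon$. Thus $\rho\le1+\rho/2$, and the lemma follows. $\square$

**Proof of Theorem 1.** The number of points of $\Pi_1$ that cover a given site and have mark below $p$ is Poisson with mean $p$. So $E_k$ is standard exponential and $X_k$ has law $F$. Moreover, $X_k>t$ exactly when $k$ is covered by a mark below $-\ln F(t)$. In particular, a mark below $S(t)$ suffices.

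The sequence $(X_j)_{j\le0}$ depends only on points starting at sites $j\le0$. The sequence $(X_j)_{j\ge k}$ agrees with a function of the other points unless some point covers both $0$ and $k$. This has probability at most
$$\int_0^\infty\big(1-k/\lceil m_1(p)\rceil\big)^+dp\le\theta_1(k).$$
Thus $\alpha_1(k)\le2\theta_1(k)$, and likewise $\alpha_2(k)\le2\theta_2(k)$.

Now suppose that $(\Sigma)$ fails and that (1.1) holds. Let $\Theta<\infty$ be the upper limit of $\sup_t|W_n(t)-\mathcal G(t,n)|/\phi(n)$. Only a fixed countable set of values of $t$ is used below, so we may take $\Theta$ to be measurable.

*Case A: $\liminf\ell_i/\mu_i=0$.* Drop the index $i$. If $X_0\le t<X_1$, then a point with mark below $-\ln(1-u)$ starts at site 1. For $u\le1/2$, this has probability at most $2u/m_1(2u)\le4u/m_1(u)$. For $u>1/2$ the last bound is trivial. The same argument applies to the censoring times, so
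$$P\Big(\max_{k\le n}Z_k>t\Big)\le w+8nw/\mu.$$
Take $n=\lfloor\mu/(64w)\rfloor$, and choose $t'$ with $S(t')=u/2$. For large $i$, with probability at least $3/4$ no observation exceeds $t$, and then $W_n(t)-W_n(t')=\sqrt n\,u/2$. The corresponding increment of $\mathcal G$ is nonpositive with probability at least $1/2$. So the error in (1.1) is at least $\sqrt n\,u/4$ with probability at least $1/4$.

Along a subsequence, $\rho=nu^2/\phi(1/u)^2\asymp\mu_i/\ell_i\to\infty$. For a nonincreasing gauge, $n\ge c/u$ gives $\phi(n)\le C\phi(1/u)$. For $\phi_0$, the bound $n\le C\rho u^{-3}$ gives $\phi(n)^2\le C\phi(1/u)^2\log\rho$. In both cases $\sqrt n\,u/\phi(n)\to\infty$. Hence $P(\Theta=\infty)\ge1/4$, a contradiction.

*Case B: $\ell_i\ge c\mu_i$ for all $i$.* We show that, with positive probability, $\widehat S_n$ overshoots $S$ infinitely often by more than it could ever undershoot it.

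*Step 1: choice of levels.* Fix a large $\Delta\ge8$, and then a large integer $D$. Call $i$ *good* if $u_{i+D}\le u_i/\Delta$. If $i$ is not good, then $\ell_{i+D}\le C_\Delta2^{-D}\ell_i$. Since $\ell_i\ge c$, every progression $i,i+D,\dots$ contains a good index. By Lemma 1(b), for all large $K'$ and every $i$ that is not good,
$$\psi_i(K'\ell_i)\le\psi_{i+D}(K'\ell_i)\le\tfrac12\psi_{i+D}(K'\ell_{i+D}).$$
Consequently, the series in $(\Sigma)$ diverges over the good indices, for every value of its constant.

Let $C_0\ge1$ be the constant determined in Step 2, let $K$ be large, and put $\psi_i^*=\psi_i(C_0K\ell_i)$. Let $k(i)$ attain the maximum that defines $\psi_i^*$. Indices with $\ell_i>i\mu_i$, or with $\pi_i(k(i))<i^{-2}$, have $\psi_i^*\le Ci^{-2}$, and we discard them. We retain a set $\mathcal I$ of large good indices, all congruent modulo $D$, such that $\sum_{\mathcal I}\psi_i^*=\infty$. Put
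$$n_i=\lceil K\ell_i/w_i\rceil=\lceil K\phi(1/u_i)^2/u_i^2\rceil.$$
By (3.1), if $\Delta$ is large enough, the intervals $(n_i/2,n_i]$, $i\in\mathcal I$, are disjoint and increasing.

In the next two steps we fix $i\in\mathcal I$ and drop the index. We write $\ell=K\ell_i$, $k=k(i)$ and $t'=t_{i+D}$.

*Step 2: a surplus of survivors.* Put
$$p_1=u\wedge\theta_1(k),\qquad p_2=v\wedge\theta_2(k),\qquad k_j=m_j(p_j).$$
Then $p_1p_2=w\pi(k)$ and $k_1\wedge k_2=k$. Since $p_1\ge u/i^2$ and $p_2\ge v/i^2$, Lemma 1 gives $k_1,k_2=o(u^{-1/3})$.

Call a point of $\Pi_j$ *suitable* if its mark lies in $(2^{-D-1}p_j,2^{-D}p_j)$. Its run has length between $k_j$ and $Ck_j$. The values on this run exceed $t'$, because $S(t')\ge2^{-D}u$ and $\overline G(t')\ge2^{-D}v$. Suitable points have intensity at least $cp_j/k_j$ per site.

Fill $(n/2,n]$ with disjoint blocks of length $q=3\lceil u^{-1/3}\rceil$. Let $b$ be the number of blocks in whose middle third a suitable point of $\Pi_2$ starts. By Lemma 1(c), $qp_2/k_2\le qv\to0$. Hence $b$ is binomial with mean at least $cnp_2/k_2$, and this is of larger order than $\ell$. With probability tending to one, therefore,
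$$b\ge cnp_2/k_2\ge r,\qquad\text{where } r=\lceil12\ell/k\rceil.\tag{3.6}$$

Condition on $\Pi_2$, assume (3.6), and select one such run in each of the $b$ blocks. Say that a block is *hit* if the run of a suitable point of $\Pi_1$ shares at least $k/2$ sites with the selected run. Two runs of lengths $l_1,l_2\ge k$ have such an overlap in
$$l_1+l_2-2\lceil k/2\rceil+1\ge l_1\vee l_2$$
relative positions. All the runs involved lie inside the block. So the blocks are hit independently, each with probability at least $p=cp_1(k_1\vee k_2)/k_1$, a quantity that tends to zero. It follows that
$$bp\ge c_1\ell\,\pi(k)/k,$$
where $c_1$ does not depend on $K$ or $C_0$.

Let $\mathcal E_i$ be the event that at least $r$ blocks are hit. On this event, at least $6\ell$ of $Z_1,\dots,Z_n$ exceed $t'$. Splitting the blocks into $r$ groups of size $\lfloor b/r\rfloor$, we get
$$P(\mathcal E_i\mid\Pi_2)\ge\big\{\tfrac14(1\wedge bp/r)\big\}^r.$$
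Put $c_2=\frac14(1\wedge c_1/24)$ and $C_0=24\ln(1/c_2)$. If $r\ge2$, then $r\le24\ell/k$, and the bound is at least
$$(c_2\pi(k))^r\ge(\pi(k)/e)^{C_0\ell/k}=\psi_i^*.$$
If $r=1$, the bound is at least $c\pi(k)$, because $k\le C_0\ell$. In both cases, $P(\mathcal E_i\mid\Pi_2)\ge c\psi_i^*$ whenever (3.6) holds.

*Step 3: the remaining observations.* Let $\mathcal T_i$ be the event that $\widehat S_n(t)\ge3u/4$ and $N_n(t')-N_n(t)\le2\ell$. For $0<\vartheta\le1$, bracket $\mathcal A_j$ by a grid of at most $C/\vartheta$ sets. Chebyshev's inequality and Lemma 2 give
$$P\big(d_j(n)>\vartheta nw_j\big)\le C\vartheta^{-3}(\mu_j+\xi_j)/(nw_j).$$
Take $\vartheta=c2^{-(i-j)/6}$ for $j\le i$, with $c$ small. By Lemma 3 and (3.2),
$$P(\mathcal T_i^c)\le C\sum_{j\le i}\frac{\mu_j+\xi_j}{2^{(i-j)/2}K\ell_i}\le\frac CK.$$
On $\mathcal T_i\cap\mathcal E_i$,
$$\widehat S_n(t')\ge\frac{3u}4\Big(1-\frac{2\ell}{6\ell}\Big)=\frac u2,\qquad\text{whereas}\qquad S(t')\le\frac u8.$$

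Adding to $\Pi_1$ a point with mark below $-\ln F(t')$ raises some lifetimes to values beyond $t'$. On $[0,t']$, this can only increase $R_n$ and decrease $\Delta N_n$. Thus $\mathcal T_i$ and $\mathcal E_i$ are both increasing in these points, and $\mathcal E_i$ does not depend on the other points of $\Pi_1$. Increasing events of a Poisson process are nonnegatively correlated (the Harris–FKG inequality; Last and Penrose, 2017, Theorem 20.4). Therefore
$$P(\mathcal T_i\cap\mathcal E_i\mid\Pi_2)\ge P(\mathcal T_i\mid\Pi_2)\,P(\mathcal E_i\mid\Pi_2).$$

*Step 4: infinitely many overshoots.* Let $\mathcal D_i$ be the event that (3.6) holds and $P(\mathcal T_i\mid\Pi_2)\ge1/2$. For large $K$ and $i$, we have $P(\mathcal D_i)\ge3/4$. Markov's inequality, applied to the partial sums of $\psi_i^*I(\mathcal D_i^c)$, shows that $\sum_{\mathcal I}\psi_i^*I(\mathcal D_i)=\infty$ with probability at least $1/2$.

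Fix such a $\Pi_2$, and keep only the indices for which $\mathcal D_i$ occurs. Conditionally, the $\mathcal E_i$ are independent and their probabilities have infinite sum. Also, $\mathcal T_i\cap\mathcal E_i$ is independent of the later events $\mathcal E_{i'}$. Decomposing according to the last $\mathcal E_i$ that occurs, as in the Feller–Chung lemma, gives
$$P\Big(\bigcup_{i_0\le i\le i_1}\mathcal T_i\cap\mathcal E_i\Bigm|\Pi_2\Big)\ge\frac12P\Big(\bigcup_{i_0\le i\le i_1}\mathcal E_i\Bigm|\Pi_2\Big)\longrightarrow\frac12\qquad(i_1\to\infty).$$
Hence $P(\mathcal T_i\cap\mathcal E_i\text{ infinitely often})\ge1/4$.

*Step 5: symmetry.* For $i\in\mathcal I$, put
$$z_i=\frac{W_{n_i}(t_{i+D})}{\sqrt{n_i}\,u_i},\qquad z_i'=\frac{\mathcal G(t_{i+D},n_i)}{\sqrt{n_i}\,u_i}.$$
Since $\widehat S_n\ge0$, we always have $z_i\le1/8$. By Step 4, $\liminf z_i\le-3/8$ with probability at least $1/4$.

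Since $\log n_i\sim2\log(1/u_i)$, we have $\limsup|z_i-z_i'|\le C\Theta/\sqrt K$, with $C$ independent of $K$. Choose $K$ so that this bound is at most $1/16$ with probability greater than $0.9$. Then $P(\limsup z_i'\le3/16)>0.9$. By symmetry, $P(\liminf z_i'\ge-3/16)>0.9$. Hence $P(\liminf z_i\ge-1/4)>0.8$, a contradiction. $\square$

For Theorem 2 we use two published results.

*Coupling* (Rio, 1995; see also Rio, 2017, Lemma 5.2). Let $U$ take values in $[0,q]$ and let $\mathcal F$ be a $\sigma$-field. With the help of an independent uniform variable, one can construct a copy $U^*$ of $U$ that is independent of $\mathcal F$ and satisfies $E|U-U^*|\le2q\,\alpha(\mathcal F,\sigma(U))$.

*Strong approximation* (Dedecker et al., 2013, Theorem 2.1). Let $\{Z_k'\}$ be real and stationary with a continuous marginal. Put $\mathcal F_0=\sigma(Z_k',k\le0)$ and $f_s(x)=I(x\le s)-P(Z_0'\le s)$. Suppose that both
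$$E\sup_s|E(f_s(Z_k')\mid\mathcal F_0)|\quad\text{and}\quad\sup_{l>j\ge k}E\sup_{s,s'}\big|E(f_s(Z_j')f_{s'}(Z_l')\mid\mathcal F_0)-Ef_s(Z_j')f_{s'}(Z_l')\big|$$
are $O(k^{-\gamma})$ for some $\gamma>1$. Then there is a continuous mean zero Gaussian process, with covariance $(n\wedge n')\sum_{k\in\mathbb Z}Ef_s(Z_0')f_{s'}(Z_k')$, that approximates $\sum_{k\le n}f_s(Z_k')$ uniformly in $s$. The error is $O(n^{1/2-\epsilon})$ a.s., for some $\epsilon>0$.

We apply this to $Z_k'=\delta_k+Z_k/(1+Z_k)$. Expand the products and bracket the conditional distribution functions on a grid of $l$ quantiles in each coordinate. This bounds both coefficients by $C(l^2\alpha(k)+1/l)$, and hence by $Ck^{-a/3}$.

We obtain a Gaussian process $\mathbb K(A,n)$, additive in $A$, that approximates $\nu_n(A)$ on $\mathcal A_0$. We may assume $\epsilon\le1/12$. Passing to the limit in Lemma 2 shows that its variance bound also holds for $\mathbb K$.

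Let $\mathbb M_n$ be the right side of (3.4) with $\mathbb K(\cdot,n)$ in place of $\nu_n$. Define, by integration by parts,
$$B(t,n)=n^{-1/2}\int_0^t\frac{d\mathbb M_n}{\overline H}\quad(t<\tau),\qquad B(t,n)=0\quad(t\ge\tau).\tag{3.7}$$
This differs from the process (3.1) of Fakoor and Nakhaee Rad, which omits the first-order contribution of $N_n$.

**Lemma 4.** *(a) With $\eta=\epsilon/3$,*
$$\sup\big\{|W_n(t)-S(t)B(t,n)|:\overline H(t)\ge n^{-\eta}\big\}=O(n^{-\eta})\quad a.s.$$

*(b) If $\sup_iV_i<\infty$, then almost surely, for all large $n$, all $i$ and all $t\in[t_i,t_{i+1}]$,*
$$S(t)^2B(t,n)^2\le C\,(V_i+2^{-i/4})\log(i+\log n).$$

**Proof.** Lemma 2, Dudley's entropy bound, Gaussian concentration and Lévy's inequality give, for $\rho\ge1$,
$$P\Big(\max_{k\le n}\sup_{\mathcal A_j}|\mathbb K(A,k)|>C\{nw_j(\mu_j+\xi_j)\rho\}^{1/2}\Big)\le e^{-\rho}.\tag{3.8}$$
In the same way, on an interval of $H$-measure at most $h$, the oscillation of $\mathbb K(\{Z\le\cdot\,,\delta=1\},n)$ exceeds $C(n\rho)^{1/2}h^{1/3}$ with probability at most $e^{-\rho}$.

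(a) All bounds in this part hold almost surely on $\{\overline H\ge n^{-\eta}\}$. We have $d_0(n)=O(\sqrt n\log n)$ and $\sup|M_n-\mathbb M_n|=O(\omega_n)$, where $\omega_n=n^{1/2-\epsilon}\log n$.

Divide the range into $O(n^{1/4})$ intervals of $H$-measure at most $n^{-1/4}$. Each has $\Lambda$-measure at most $n^{\eta-1/4}$. The Gaussian bounds with $\rho=3\log n$ show that the oscillation of $M_n$ on these intervals is uniformly $O(\omega_n)$.

By Lemma 3, the function $f_n=ng_n-1/\overline H$ is uniformly $O(n^{2\eta-1/2}\log n)$. It is a difference of monotone functions of size $O(n^\eta)$, so its variation is $O(n^\eta)$. Integration by parts on each interval gives
$$\sup_t\Big|\int_0^tf_n\,dM_n\Big|=O\big(\omega_n(n^{1/4}\sup|f_n|+n^\eta)\big)=O(\omega_nn^\eta).$$
The integral $\int_0^t d(M_n-\mathbb M_n)/\overline H$ obeys the same bound. Since $n^{-1/2}\omega_nn^\eta=O(n^{-\eta})$, part (a) follows from (3.5).

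(b) Apply (3.8) with $\rho=3\log(j+\log n)$. The probabilities are summable over $j\ge0$ and dyadic $n$. Integrating by parts as in Lemma 3, we get
$$S(t)|B(t,n)|\le Cu_i\{\log(i+\log n)\}^{1/2}\sum_{j\le i}\{(\mu_j+\xi_j)/w_j\}^{1/2}.$$
Here $u_i\sum_{j\le i}(\mu_j/w_j)^{1/2}\le CV_i^{1/2}$. Since $u_i\le Cv_i$, inequality (3.3) gives $u_i(\xi_j/w_j)^{1/2}\le Cu_i^{1/3}\le C2^{-i/6}$. This proves (b). $\square$

The next inequality shows that $\psi_i$ controls the tail in every model. Put $\kappa=(a-3)/(a-1)$.

**Lemma 5.** *Let $L\ge8$ be an integer, let $1\le x\le e^L$ and $\ell\ge\mu_i\log L$, and suppose that $n=x^2\ell/w_i$ is an integer. Then, with $C$ depending only on the model,*
$$P\Big(\max_{k\le n}d_i(k)>Cx\ell\Big)\le C\Big\{\frac{\psi_i(\ell)}{x^2}+\frac1{L^4}+\frac{L^4(\xi_i+w_i^\kappa)}{\ell}\Big\}.$$

**Proof.** Drop the index $i$. We may assume that $\varepsilon=\xi+w^\kappa\le\ell/L^4$. Put
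$$z=x\ell,\qquad r=\ln(Lx),\qquad y=4z/r,\qquad q=\lfloor y\rfloor\vee\lceil w^{\kappa-1}\rceil.$$
Then $nw=xz$, $2\le r\le2L$ and $2\sqrt x\,\mu\le y\le2z$.

Cover $\{1,\dots,n\}$ by $J=\lceil n/q\rceil$ blocks of length $q$, so that $Jq\le3n$. Let $T_j$ count the observations beyond $t$ in block $j$, and put $U_j=T_jI(T_j>y)$. If $q\le y$, then $U_j=0$. Otherwise $qw\le2w^\kappa$.

*Discretization.* In each chain of $\mathcal A_i$, choose a coarse grid with steps of probability at most $w/L^2$. Refine it to a fine grid with steps at most $w/x$. Restricting $d_i(k)$ to the fine grid costs at most $nw/x=z$. Each fine set is the disjoint union of a coarse set and a remainder of probability at most $w/L^2$. There are at most $CL^2$ coarse sets and $Cx$ remainders.

For any such set $A$, let $T_j^A$ be the number of visits to $A$ in block $j$, multiplied by $I(T_j\le y)$. Then
$$\max_{k\le n}|\nu_k(A)|\le\max_{l\le J}\Big|\sum_{j\le l}(T_j^A-ET_j^A)\Big|+\sum_{j\le J}U_j+JEU_1+y+qw,\tag{3.9}$$
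and $y+qw\le4z$.

*Coupling.* Apply Rio's lemma successively to each family $(T_j^A)_j$, and to $(U_j)_j$. We obtain copies whose odd-numbered terms are independent, as are their even-numbered terms. Each family has expected total error at most $Cnq^{-a}$. The probability that some total error exceeds $z$ is therefore at most
$$\frac{CL^2x\,nq^{-a}}z=\frac{CL^2x^2q^{-a}}w\le\frac{CL^4q^{2-a}}{w\ell^2}\le\frac{CL^4w^\kappa}\ell.$$
Here we used $x\le Lq/\ell$ and $(1-\kappa)(a-2)=1+\kappa$. From now on we treat the two parities separately and regard the summands as independent.

*Small blocks.* Let $P(A)\le hw$. Lemma 2 gives $\operatorname{Var}T_1^A\le Cqw(\mu+\xi)h^{2/3}$. When $q>y$, we see this by bounding the variance by the untruncated second moment and using $qw\le2$. Thus
$$J\operatorname{Var}T_1^A\le Cz^2h^{2/3}/\log L.$$
By Bernstein's maximal inequality, the first term on the right of (3.9) exceeds
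$$C\{zh^{1/3}(\rho/\log L)^{1/2}+y\rho\}$$
with probability at most $Ce^{-\rho}$. For the coarse sets take $h=1$ and $\rho=6\log L$. For the remainders take $h=L^{-2}$ and $\rho=4r$. Every threshold is then at most $Cz$, and the probabilities add up to at most $CL^{-4}$.

*Large blocks.* We may suppose $q>y$. If $T_1>s\ge y$, the block contains at least $s^2/18$ pairs of observations beyond $t$ whose indices differ by at least $s/2$. By independence of the two sequences,
$$P(Z_0>t,Z_k>t)\le C\big(u^2+u\wedge\theta_1(k)\big)\big(v^2+v\wedge\theta_2(k)\big).$$
Sum over $s/2\le k\le q$, and apply Lemma 1(a) and Markov's inequality. This gives
$$P(T_1>s)\le g(s)+\frac{Cqw\varepsilon}{s^2},\qquad g(s)=\frac{Cqw\,\pi(s/2)}s,\qquad s\ge y.$$
In particular, $JEU_1\le Cnw\{(\mu/y)^2+\varepsilon/y\}\le Cz$.

Represent each $U_j$ by its quantile transform, and replace it by zero on an upper tail of probability $1\wedge\{g(2z)+Cqw\varepsilon/y^2\}$. The resulting variables satisfy $\widetilde U_j\le2z$ and $P(\widetilde U_j>s)\le g(s\vee y)$. The probability that some variable is changed is at most
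$$Cx\pi(z)+Cr^2\varepsilon/\ell.$$

Define $\beta>0$ by $\psi(z)=e^{-6\beta z}$. For $\mu\le k\le z$, we have both $\pi(k)\le e^{1-6\beta k}$ and $\pi(k)\le(\mu/k)^3$. Their geometric mean with weights $1/3$ and $2/3$ gives
$$\pi(s/2)\le C(\mu/s)^2e^{-\beta s},\qquad y\le s\le2z.$$
Consequently,
$$J\big(Ee^{\beta\widetilde U_1}-1\big)\le J\int_0^{2z}\beta e^{\beta s}g(s\vee y)\,ds\le C\beta nw(\mu/y)^2\le C_1\beta z.$$
So the sum of the $\widetilde U_j$ of either parity exceeds $(C_1+6)z$ with probability at most $\psi(z)$. Finally, $x\pi(z)+\psi(z)\le Cx\psi(x\ell)\le Cx^{-2}\psi(\ell)$ by Lemma 1(b). $\square$

**Lemma 6.** *Let $\phi$ be any gauge satisfying* (V)*. Then $\sup\{|W_n(t)|:\overline H(t)\le n^{-\eta}\}=O_P(\phi(n))$. If $(\Sigma)$ also holds, this supremum is $O(\phi(n))$ almost surely.*

**Proof.** Condition (V) says that $\ell_i\ge c\mu_i\log i$. It implies that $V_i$ is bounded, and hence that $2^{-i}\le u_i\le C2^{-i/2}$.

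Let $n$ be a large power of two. For a large constant $K$ and a small constant $c_0$, put
$$\vartheta_i=\frac{K\phi(n)}{\sqrt n\,u_i},\qquad i_0=\lfloor\eta\log_2(n/2)\rfloor,\qquad i_1=\max\{i:\vartheta_i\le c_0\}.$$
Then $i_0\le i_1\le C\log n$, and $\phi(1/u_i)\asymp\phi(n)$ for $i_0\le i\le i_1$. For each such $i$ and each $j\le i$, apply Lemma 5 at level $j$ with
$$L=\lceil C\log n\rceil,\qquad x=2^{(i-j)/4}/\vartheta_i,\qquad \ell=nw_j/x^2\ge cK^22^{(i-j)/2}\ell_i.$$
Its hypotheses hold when $K$ is large.

There are $O(\log^2n)$ pairs $(i,j)$. By (3.2), the last two terms of the bound in Lemma 5 contribute $O(\log^{-2}n)$ in total, which is summable over dyadic $n$. By Lemma 1(b), the first term contributes at most
$$C\sum_{i_0\le i\le i_1}\vartheta_i^2\,\psi_i(cK^2\ell_i).\tag{3.10}$$
For fixed $i$, by (3.1), the sum of $\vartheta_i^2$ over the dyadic $n$ with $\vartheta_i\le c_0$ is bounded uniformly in $i$. So under $(\Sigma)$, the quantity (3.10) is summable when $K$ is large.

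Under (V) alone, the inequality $\psi_i(\ell)\le C\mu_i/\ell$ bounds (3.10) by
$$C\sum_{i\le i_1}\frac{\mu_i}{nw_i}\le\frac{CV_{i_1}}{nu_{i_1}^2}\le\frac C{\log i_1}\longrightarrow0.$$

Outside the exceptional events, $\sum_{j\le i}d_j(k)/(kw_j)\le C\vartheta_i$ for $n/2<k\le n$ and $i_0\le i\le i_1$. If $c_0$ is small, Lemma 3 gives
$$|\widehat S_k-S|\le Cu_i\vartheta_i=CK\phi(n)/\sqrt n\qquad\text{on }[t_i,t_{i+1}].$$
Beyond $t_{i_1+1}$, monotonicity shows that both $\widehat S_k$ and $S$ are at most $2u_{i_1+1}\le C\phi(n)/\sqrt n$. $\square$

**Proof of Theorem 2.** Where $\overline H\ge n^{-\eta}$, apply Lemma 4(a). On the remaining range, Lemma 6 bounds $W_n$. The levels in that range satisfy $i\ge c\log n$. So Lemma 4(b), condition (V) and the monotonicity of $\phi$ give $S|B|\le C\phi(1/u_i)\le C\phi(n)$ there. $\square$

**Proof of Theorem 3.** If $V_i$ is bounded, then $\log(1/u_i)\asymp i$, so (V) holds for $\phi_0$. Sufficiency now follows from Lemmas 4 and 6.

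Suppose conversely that (1.2) holds in the extremal model. Theorem 1 with $\mathcal G\equiv0$ gives $(\Sigma)$. Hence $\inf\ell_i>0$, and $u_i\to0$ by Lemma 1(c). Fix $i$, drop the index, and choose $t'<\tau$ with $S(t')=u/2$.

The variable $\sqrt nB(t',n)$ is a sum of $n$ independent and identically distributed normal variables. By Lemma 4(a) and the classical law of the iterated logarithm,
$$\limsup_n\frac{W_n(t')^2}{2\log\log n}=\sigma^2\quad a.s.,\qquad \sigma^2=\frac{u^2}4\lim_n\frac1nE\Big(\int_0^{t'}\frac{dM_n}{\overline H}\Big)^2.$$
The formula for $\sigma^2$ holds because the covariances of $n^{-1/2}\nu_n$ converge boundedly to those of $\mathbb K(\cdot,1)$. It remains to show that $\sigma^2\ge cV_i$.

The integral equals $\sum_{k\le n}\chi(X_k,Y_k)$, where
$$\chi(x,y)=\frac{I(x\le y\wedge t')}{\overline H(x)}-h(x\wedge y),\qquad h(y)=\int_0^{y\wedge t'}\frac{d\Lambda}{\overline H}.$$
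We have $E\chi(X_1,y)=0$ for every $y$, and $\chi(x,y)=-h(y)$ for $x>t'$.

Condition on $\Pi_2$ and on the points of $\Pi_1$ with marks below $-\ln F(t')$. This determines $I_k=I(X_k>t')$. On $\{I_k=0\}$, it leaves $X_k$ with the law $F$ conditioned on $[0,t']$. The conditional mean of $\chi(X_k,Y_k)$ is therefore $-h(Y_k)(I_k-S(t'))/F(t')$. By Jensen's inequality,
$$E\Big(\sum_{k\le n}\chi(X_k,Y_k)\Big)^2\ge\sum_{k,l\le n}E[h(Y_k)h(Y_l)]\operatorname{Cov}(I_k,I_l).$$
Here $\operatorname{Cov}(I_k,I_l)=F(t')^2(e^\gamma-1)\ge0$, where $\gamma$ is the mean number of points with marks below $-\ln F(t')$ that cover both $k$ and $l$.

Let $|k-l|\le\mu/2$. Marks below $u$ have runs of length at least $\mu$, so $\gamma\ge u/4$ and the covariance is at least $u/16$. Likewise, $P(Y_k>s,Y_l>s)\ge\overline G(s)/4$ for $s\ge t$. Hence
$$E[h(Y_k)h(Y_l)]\ge\int_t^{t'}\!\!\int_t^{t'}\frac{\overline G(s\vee s')}{4\overline H(s)\overline H(s')}\,d\Lambda(s)\,d\Lambda(s')\ge\frac{(\ln2)^2}{4u^2v}.$$
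There are at least $\mu/2$ such lags. Therefore $\sigma^2\ge c\mu u/v=cV_i$. $\square$

**Proof of Corollary 1.** Necessity in both parts is Theorem 1.

(a) Condition $(\Sigma)$ forces $K\ell_i\ge\mu_i$ for large $i$. That is,
$$V_i=O\big(\phi(1/u_i)^2\big).\tag{3.11}$$
Thus $\log(1/u_i)\asymp i$, and both (V) and $(\Sigma)$ hold for every smaller exponent. Apply Theorem 2.

(b) The sequence $V_i$ is bounded, so $\phi(1/u_j)\asymp\phi(1/u_i)$ for $i/2\le j\le i$. For these $j$, Lemma 1(b) gives
$$\psi_j(K\ell_j)\ge\exp\big(-C\phi(1/u_i)^2/V_i\big).$$
Under $(\Sigma)$, the sum over these $j$ is bounded. This yields (V), and Theorem 2 applies. $\square$

**Proof of Corollary 2.** Write $\theta$ and $m$ for the common rate and its inverse. We always have $V_i\le u_im(v_i)/v_i\asymp V(t_i)$. If $V_i$ is bounded, then $u_i\le Cv_i$ and $\mu_i\asymp m(v_i)$. So $V_i\asymp V(t)$ on $[t_i,t_{i+1}]$ as soon as either is bounded.

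We show that (V) implies $(\Sigma)$. By Lemma 1(b), only indices with $\ell_i\le i\mu_i$ matter. For these, Lemma 1(c) gives $u_i\vee v_i\le2^{-i/5}$ eventually, so $\ln\mu_i\ge ci^{1/(1+\zeta)}$. Splitting the maximum that defines $\psi_i$ at $k=2\mu_i$, we obtain, for large $K$,
$$\psi_i(K\ell_i)\le e^{-K\ell_i/(2\mu_i)}+\frac{\theta(2\mu_i)}{\theta(\mu_i)}\le i^{-2}+C\exp\big(-ci^{\zeta/(1+\zeta)}\big).$$
This is summable.

Part (a) now follows from Theorem 3, and (b) from Theorems 1 and 2 together with (3.11). In (c), we have $V_i\asymp i^{-2\lambda}/\log i$. By Corollary 1(b) and its proof, attainability is equivalent to (V). Here (V) reads $i^{-\lambda}=O(\phi(2^i))$. $\square$

**Proof of Corollary 3.** For (a) and (b), as above, $V_i\asymp V(t)$ on $[t_i,t_{i+1}]$ when either is bounded. Assume that they are bounded, and that $\inf\ell_i>0$, which $(\Sigma)$ requires.

For large $i$ with $\ell_i\le i\mu_i$, the number $v_i$ is exponentially small in $i$. So $m_1(u_i)/m_2(v_i)\ge cv_i^{-1/a^2}$ is exponentially large. It follows that $\pi_i(k)=(\mu_i/k)^a$ for $\mu_i\le k\le K\ell_i$. Taking $k=K\ell_i$ and using Lemma 1(b), we see that $(\Sigma)$ is equivalent to
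$$\sum_i(\mu_i/\ell_i)^a=\sum_i\big(V_i/\phi(1/u_i)^2\big)^a<\infty.$$
Convergence of this series itself implies $\inf\ell_i>0$. Theorem 3 now gives (a).

In (b), the terms of the series are of order $(i^\rho\log i)^{-a}$ for $\phi_0$, and of order $i^{-a(\rho-2\lambda)}$ for $(\log x)^{-\lambda}$. Condition (V) holds for the latter gauge when $2\lambda<\rho$. Apply Theorems 1–3.

In (c), $V_i=u_i^{\gamma}$ with $\gamma=1-\beta-\min(1/a_1,\beta/a_2)$, and the stated inequality is equivalent to $\gamma>0$. If $\gamma>0$, then $(\Sigma)$ holds by Lemma 1(b). If $\gamma<0$, then $V_i$ is unbounded. If $\gamma=0$, then $\ell_i/\mu_i\asymp\log i$ and $\pi_i(k)\ge(\mu_i/k)^{a_1+a_2}$ for $k\ge\mu_i$. In that case $\psi_i(K\ell_i)\ge c_K(\log i)^{-a_1-a_2}$, so $(\Sigma)$ fails. Theorem 3 completes the proof. $\square$
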